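# The Smoothed Size of Efficient Sets in Bilevel Multiobjective Integer Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Bilevel multiobjective problems in which the two levels share objectives reduce to single-level problems in two known special cases. We determine when a formulation containing both cases retains the small efficient sets of single-level optimization. We consider optimistic problems with $n$ bounded integer variables, an arbitrary feasible set, and a fixed number of linear objectives whose coefficients are independent and have bounded unimodal densities. If the follower's variables are binary, the expected number of optimal solutions obeys the single-level bound of Brunsch and Röglin. For general bounded integer variables, a polynomial bound holds with high probability if and only if at most one objective is shared or at most one unshared objective of the leader depends on the follower's decision. In all other cases, the largest possible expectation is $2^{\Theta(\sqrt n)}$ when the variables are bounded by a sufficiently large constant and the densities by $n^3$.

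**Keywords** Bilevel optimization · Multiobjective programming · Efficient set · Smoothed analysis

## 1 Introduction

In bilevel multiobjective optimization, a leader chooses a decision and a follower responds with a decision that is efficient for the follower's own objectives [2]. Some criteria often matter to both. In integrated design and control, for example, the criteria that govern the operation of a plant are also used to judge its design.

Much work has gone into recognizing such problems as single-level ones. Fülöp [3] and Eichfelder [5] described the bilevel feasible set as an efficient set, and Fliege and Vicente [4] described the optimal solutions by a dominance relation. Reductions between hierarchical models remain an active subject [6].

Ruuska, Miettinen, and Wiecek [1] unified the results of [3–5] and found two special cases with a simple transitive dominance relation. In the first, each objective of the leader that depends on the follower's decision is also an objective of the follower. In the second, the leader has no variables and the follower uses a subset of the leader's objectives. They left open whether some formulation covers both cases and allows a comparable reduction.

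We study a quantitative form of this question. An exact reduction cannot decrease the number of solutions that have to be reported. Conversely, for a fixed number of objectives, the nondominated outcomes of a finite problem can be listed by solving a number of scalar subproblems that is polynomial in their count [7]. We therefore ask whether a bilevel problem has as few optimal solutions as a single-level problem.

In the worst case both numbers are exponential, so we use smoothed analysis [8], in which the objective coefficients are randomly perturbed. For single-level problems, polynomial bounds were proved for two objectives in [9, 10] and for any fixed number by Röglin and Teng [11]. They were improved by Moitra and O'Donnell [12] and by Brunsch and Röglin [13]. The latter obtained $O((n^2\phi)^{p-1})$ for $p$ objectives, binary variables, and unimodal densities bounded by $\phi$.

These results require a feasible set that is independent of the perturbations. They extend to bilevel problems with at most one shared objective, by conditioning on the lower level. With two shared objectives this argument fails, and we know of no earlier analysis of that case.

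In this paper, we analyze the natural formulation containing both special cases of [1]. Throughout, the variables are bounded integers, and the objectives are linear, fixed in number, and perturbed with unimodal densities. We prove the following.

- If the follower's variables are binary, the single-level bound holds however many objectives are shared (Theorem 5.1).
- If at most one unshared objective of the leader depends on the follower, a polynomial bound holds with high probability (Proposition 5.1 and Theorem 5.2).
- With at least two such objectives and at least two shared ones, there are instances that have $2^{\Omega(\sqrt n)}$ solutions with probability tending to one. Their variables are bounded by $1000$ and their densities by $n^3$ (Theorem 4.2).
- For a fixed bound on the variables and polynomially bounded densities, the expected number of solutions never exceeds $2^{O(\sqrt n)}$ (Theorem 4.1).

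Section 2 gives the model and Section 3 the counting method. The general case is treated in Section 4 and the polynomial cases in Section 5. Section 6 concludes.

## 2 Problem Formulation

A vector *dominates* another if it is no larger in any component and smaller in at least one. For a finite set $Y$ and a vector-valued function $f$, the *efficient set* $E(Y,f)$ consists of the points of $Y$ whose outcomes are not dominated in $f(Y)$. The Euclidean and maximum norms are denoted by $|\cdot|$ and $\|\cdot\|$.

Let $K\ge1$ be an integer, and let $X\subset\{-K,\dots,K\}^n$ be a nonempty set of decisions $x=(x_u,x_l)$, where $n=n_u+n_l$. Let $X_u$ be its projection onto the leader's variables, and let $X_l(u)=\{y:(u,y)\in X\}$. We consider the optimistic problem

$$
\begin{aligned}
\min_{x}\ & f_u(x)=\big(f_a(x_u),\,f_b(x),\,f_d(x)\big)\\
\text{subject to }\ & x_l\in E\big(X_l(x_u),(f_b,f_c)(x_u,\cdot)\big),\quad x_u\in X_u .
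\end{aligned}\tag{1}
$$

The functions $f_a,f_b,f_c,f_d$ have $p_a,p_b,p_c,p_d$ components, and this quadruple is the *type* of the problem. The components of $f_b$ are the *shared objectives*. The leader has $p=p_a+p_b+p_d$ objectives and the follower has $q=p_b+p_c$. We assume that $q\ge1$ and $p_b+p_d\ge1$. The first special case of [1] is $p_d=0$, and the second is $n_u=p_a=p_c=0$.

The feasible set of (1) is the *induced set* $X_I$. The set of optimal solutions is $S=E(X_I,f_u)$, and its projection onto the leader's variables is $S_u$.

Let $\phi\ge1$. A random number is *$\phi$-perturbed* if it has a density that vanishes outside $[-1,1]$, is bounded by $\phi$, and is unimodal, meaning that its superlevel sets are intervals. Examples are uniform and truncated normal distributions around arbitrary nominal values.

Problem (1) is *$\phi$-perturbed* if $X$ is deterministic and $f_a,f_b,f_c,f_d$ are linear with independent $\phi$-perturbed coefficients. The same realization of $f_b$ is used at both levels. An objective that involves all the variables is almost surely injective on $X$, so $|S|$ is also the number of nondominated outcomes. Unspecified constants and polynomials depend only on the type.

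We write $f_u(x)=Ux_u+Cx_l$. The follower's comparisons depend only on the $q\times n_l$ matrix $G$ of the coefficients of $x_l$ in $(f_b,f_c)$. The set of efficient responses to $u$ is $P_u(G)=E(X_l(u),G)$. The matrices $C$ and $G$ have $p_b$ rows in common, and $U$ is independent of $(G,C)$.

## 3 Counting by Shifted Instances

In this section, we give each decision its own slightly shifted instance and count the decisions that are efficient in their own instances. The idea of a solution-dependent shift appears in Ta-Shma's proof of the isolation lemma [14].

**Lemma 3.1** *Let $c\in\mathbb R^m$ have independent $\phi$-perturbed entries. There is a random vector $w\in[-2,2]^m$, whose distribution depends only on that of $c$, such that*

$$\sum_x\Pr(c\in A_x)\le e\,\mathbb E\,\big|\{x: w+\sigma_x\in A_x\}\big|$$

*for every finite family of Borel sets $A_x$ and vectors $\sigma_x$ with $\|\sigma_x\|\le1/(2m\phi)$.*

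*Proof* The case $m=0$ is trivial. Let $h=1/(2m\phi)$, let $\rho_i$ be the density of $c_i$, and put $\rho_i^+(t)=\sup_{|s|\le h}\rho_i(t+s)$. Each superlevel set of $\rho_i^+$ is an interval at most $2h$ longer than that of $\rho_i$. Hence $\int\rho_i^+\le1+1/m$, and the product $\rho^+$ of these functions has integral at most $e$. The substitution $c=w+\sigma_x$ gives

$$\Pr(c\in A_x)\le\int\rho^+(w)\,\mathbf 1[w+\sigma_x\in A_x]\,dw .$$

Sum over $x$, and let $w$ have density proportional to $\rho^+$. ∎

The next lemma allows the feasible set to depend on the coefficients. Let $f_0$ be a fixed injective real function on $X$. Let $f_1,\dots,f_r$, $r\ge1$, be linear functions, each of a prescribed subset of the variables, whose coefficients form a vector $c$ of independent $\phi$-perturbed numbers. Let $Y(c)\subset X$ be defined for all real $c$ and depend measurably on $c$. Put $\varepsilon=1/(2rnK\phi)$. For a coefficient vector $w$ and $x\in X$, obtain $w^x$ by adding $\varepsilon x_i$ to every coefficient of variable $i$, for each $i$.

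**Lemma 3.2** *Suppose that, for all $w$ and all $x,\bar x\in X$,*

$$\bar x\in Y(w^{\bar x})\implies \bar x\in Y(w^x).\tag{2}$$

*Then $\mathbb E\,|E(Y(c),(f_0,\dots,f_r))|\le e\,(12rn^2K^2\phi)^r$.*

*Proof* Fix $w$. Call $x$ a *candidate* if $\|w^x\|\le1$ and $x$ is efficient in the instance with coefficients $w^x$. By Lemma 3.1, it suffices to show that there are at most $(12rn^2K^2\phi)^r$ candidates.

For $j\ge1$, restrict all vectors to the variables of $f_j$ and put $a_j(x)=w_j\cdot x+\frac\varepsilon2|x|^2$. Then

$$w_j^x\cdot(\bar x-x)=a_j(\bar x)-a_j(x)-\tfrac\varepsilon2|\bar x-x|^2 .\tag{3}$$

For a candidate, $a_j(x)=w^x_j\cdot x-\frac\varepsilon2|x|^2$ lies in $[-\frac32nK,nK]$. Cover this range by at most $6nK/\varepsilon=12rn^2K^2\phi$ half-open intervals of length $\varepsilon/2$.

Suppose that distinct candidates $x,\bar x$ fall in the same interval for every $j$, and name them so that $f_0(\bar x)<f_0(x)$. Expression (3) is negative if they differ in a variable of $f_j$, and zero otherwise. By (2), $\bar x$ is feasible in the instance $w^x$. It dominates $x$ there, which is a contradiction. ∎

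**Corollary 3.1** *Let $f$ consist of $r$ linear objectives with independent $\phi$-perturbed coefficients, at least one of which involves all the variables. For every fixed $Y\subset\{-K,\dots,K\}^n$,*

$$\mathbb E\,|E(Y,f)|\le e\,(12rn^2K^2\phi)^{r-1}.$$

*Proof* The case $r=1$ is trivial. Otherwise, condition on an objective that involves all the variables and use it as $f_0$. ∎

For $K=1$, this recovers the order of the bound in [13].

We next shift only $U$, which leaves the induced set unchanged. Let $\varepsilon=1/(2pnK\phi)$ and $\Delta=\varepsilon/4$. Let $T$ be the grid of spacing $\Delta$ in $[-\frac32nK,nK]^p$ that starts at the lowest corner, so that $|T|\le(21pn^2K^2\phi)^p$. For a $p\times n_u$ matrix $W$, a point $t\in T$, and $u\in X_u$, define

$$V_{t,u}=\min_{y\in P_u(G)}\ \max_{1\le j\le p}\Big(W_ju+\tfrac\varepsilon2|u|^2+C_jy-t_j\Big).\tag{4}$$

We say that $t$ *singles out* $u$ if $V_{t,u}<\Delta$ and $V_{t,\bar u}\ge2\Delta$ for all $\bar u\ne u$.

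**Lemma 3.3** *There is a random matrix $W$ with entries in $[-2,2]$, independent of $(G,C)$, such that for every fixed $(G,C)$ and every $H\subset X_u$,*

$$\mathbb E_U|S_u\cap H|\le e\sum_{t\in T}\Pr\nolimits_W(t\text{ singles out an element of }H).$$

*In particular, $\mathbb E_U|S_u|\le e|T|$.*

*Proof* Apply Lemma 3.1 to $U$, with indices $u\in H$ and the shift that adds $\varepsilon u$ to each row. Suppose that the shifted matrix has entries in $[-1,1]$ and makes $(u,y)$ optimal. Put $a_j(u,y)=W_ju+\frac\varepsilon2|u|^2+C_jy$. These numbers lie in $[-\frac32nK,nK]$, so some $t\in T$ satisfies $t_j\le a_j(u,y)<t_j+\Delta$ for all $j$.

Every $(\bar u,\bar y)\in X_I$ with $\bar u\ne u$ is no better than $(u,y)$ in some objective $j$. The computation in (3) gives $a_j(\bar u,\bar y)\ge a_j(u,y)+\varepsilon/2\ge t_j+2\Delta$. Thus $t$ singles out $u$. Each $t$ singles out at most one decision, and the result follows. ∎

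The leader therefore always has few optimal decisions. For any fixed decision, the follower also has few efficient responses on average. The difficulty is that the leader's optimal decisions may be precisely those with exceptionally many responses.

## 4 The General Case

We first bound the effect of this selection and then show that the bound is attained. Moment bounds for single-level efficient sets were obtained in [11, 13]. We need one for integer variables with explicit dependence on the order. Put $\kappa=2K+1$.

**Lemma 4.1** *There is a constant $c_0$ such that, for all integers $r\ge2q$ and all $Y\subset\{-K,\dots,K\}^{n_l}$,*

$$\big(\mathbb E\,|E(Y,G)|^{r+1}\big)^{1/(r+1)}\le(n\phi\kappa^r)^{c_0}.$$

*Proof* The case $q=1$ is trivial. Let $q\ge2$, and let $\mu$ be the maximum of $\mathbb E|E(Y,G)|^{r+1}$ over all $Y$. Put

$$A=n^r\kappa^{r(r+1)}(2\phi)^{qr},\qquad B=q(3nK)^{q-1}\kappa^r,\qquad\alpha=\frac{qr}{q-1}.$$

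1. Let $M\ge B$ and $\delta=(B/M)^{1/(q-1)}$. Cover $[-nK,nK]^q$ by a grid of half-open cubes of side $\delta$. The nondominated outcomes meet at most one cube on each diagonal in the direction $(1,\dots,1)$. Hence they meet at most $q(3nK/\delta)^{q-1}=M/\kappa^r$ cubes.

   If $|E(Y,G)|>M$, some cube contains the outcomes of more than $\kappa^r$ efficient points. An affine space of dimension $h$ contains at most $\kappa^h$ points of the integer box. Thus $r+1$ of these points, $y^0,\dots,y^r$, are affinely independent, and they remain so on some set $I$ of $r$ coordinates.

2. There are at most $n^r\kappa^{r(r+1)}$ choices of $I$ and of the restrictions $y^i_I$. Fix one, and let $Y_i$ consist of the points of $Y$ with the $i$th restriction. Then $y^i\in E(Y_i,G)$, and these efficient sets do not depend on the columns of $G$ in $I$.

   Condition on the other columns. The matrix with rows $(y^i-y^0)_I$ has a nonzero integer determinant. For any given tuple, the probability that all $\|G(y^i-y^0)\|$ are at most $\delta$ is therefore at most $(2\delta\phi)^{qr}$. By Hölder's inequality, the expected number of tuples is at most $\mu$. Hence
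   $$\Pr(|E(Y,G)|>M)\le A\mu(B/M)^\alpha .$$

3. Put $\beta=\alpha-r-1\ge r/(2q)\ge1$ and $M_0=(2(r+1)AB^\alpha)^{1/\beta}\ge B$. Integrating the tail bound gives
   $$\mu\le M_0^{r+1}+(r+1)A\mu B^\alpha M_0^{-\beta}/\beta\le M_0^{r+1}+\mu/2 .$$
   Thus $\mu\le2M_0^{r+1}$. Since $M_0\le(2(r+1)A)^{2q/r}B^{4q}$, the claim follows. ∎

**Theorem 4.1** *There is a constant $c_1$ such that every $\phi$-perturbed problem (1) satisfies*

$$\mathbb E|S|\le(n\kappa\phi)^{c_1}\exp\Big(c_1\sqrt{\ln|X_u|\,\ln\kappa}\Big).$$

*Proof* We have $|S|\le|S_u|\max_u|P_u(G)|$. By Lemmas 3.3 and 4.1,

$$\mathbb E|S|\le e|T|\Big(\sum_u\mathbb E|P_u(G)|^{r+1}\Big)^{1/(r+1)}\le e|T|\,|X_u|^{1/r}(n\phi\kappa^r)^{c_0}.$$

Take $r=2q+\lceil\sqrt{\ln|X_u|/\ln\kappa}\,\rceil$. ∎

For fixed $K$, the bound is a polynomial times $2^{O(\sqrt{n_u})}$. It is thus polynomial for $n_u=O(\log^2n)$, which includes the second special case of [1]. The proof allows $C$ to be any function of $G$ with entries in $[-1,1]$, so it also covers objectives that one level minimizes and the other maximizes.

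The next theorem shows that the square root is the correct order.

**Theorem 4.2** *For every type with $p_b\ge2$ and $p_d\ge2$, there are $n^3$-perturbed problems (1), with binary upper-level variables and $K=1000$, such that $|S|\ge2^{\Omega(\sqrt n)}$ with probability $1-o(1)$.*

In the construction, the leader proposes combinations of lower-level variables whose outcomes should decrease geometrically. If the proposal is inaccurate, all the follower's efficient responses are poor in a component of $f_d$. If it is accurate, it generates many incomparable responses.

*Proof* Let $k$ be a large integer and $\lambda=1/30$. Order the follower's objectives so that the first two are shared, and write $g(y)=8Gy$. Let $h^i\in\mathbb R^q$ have entry $1$ in position $i$ and $-4$ elsewhere.

**1. The instance.** The lower-level variables consist of one *anchor* for each pair $(j,i)$, $0\le j\le k$, $1\le i\le q$, and of $L=2qk(4^q+1)$ disjoint *pools* of $m$ variables each. Here $m$ is a constant multiple of $k$, chosen in part 4. Let $e_j^i$ be the unit vector of anchor $(j,i)$.

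A decision $u$ of the leader assigns distinct pools to the pairs $(j,i)$ with $j\ge1$, together with vectors $s_j^i\in\{-1,1\}^m$ supported on these pools. It is encoded by $O(k^2)$ binary variables, so $n=\Theta(k^2)$. Define

$$\pi_0^i=e_0^i,\qquad\pi_j^i=e_j^i+s_j^i\quad(1\le j\le k).$$

The *residuals* are the vectors $\omega_j^i=30\pi_{j+1}^i-\pi_j^i$, $0\le j<k$. The *tests* are the vectors $z=\pi_j^i+\nu\omega$, where $(j,i)$ is any pair, $\omega$ is any residual, and $\nu\in\{-30,\dots,30\}$. The *regular points* are

$$y_J=2\sum_{j\in J}(\pi_j^1-\pi_j^2),\qquad J\subset\{0,\dots,k-1\}.$$

The set $X_l(u)$ consists of all $y_J$ and all $y_J+z$. Their entries are at most $903$ in absolute value.

The column of $G$ at anchor $(j,i)$ has mean $\lambda^jh^i/8$. Every anchor has mean coefficient $1/2$ in the first component of $f_d$ and $-1/2$ in the second. All other means are zero.

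Add independent normal noise of standard deviation $\tau=n^{-3}$ to every coefficient. Conditioning each coefficient on lying in $[-1,1]$ gives an $n^3$-perturbed problem and changes probabilities by $o(1)$, so we calculate with unconditioned noise.

With probability $1-o(1)$, all noise terms are at most $n^{-2}$ in absolute value. Every objective is then within $1000/n$ of its mean throughout $\{-1000,\dots,1000\}^n$. In particular, for every $u$,

$$\|g(\pi_0^i)-h^i\|\le\tfrac14\ \text{ for all }i,\qquad\|g(\omega)\|\le\tfrac72\ \text{ for all residuals }\omega.\tag{5}$$

The deterministic arguments below take place on this event.

Call $u$ *valid* if there is no test $z$ such that $g(z)$ dominates $0$. If $u$ is not valid, none of its regular points is an efficient response.

**2. Valid decisions are accurate.** Call level $j$ *accurate* if $\|g(\pi_j^i)-\lambda^jh^i\|\le\lambda^j/2$ for all $i$. Consider the statement

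$$\|g(\omega)\|\le\tfrac72\lambda^j\quad\text{for every residual }\omega.\tag{6}$$

For $j\le k$, it implies that level $j$ is accurate. This follows from (5), the identity $30^j\pi_j^i-\pi_0^i=\sum_{l<j}30^l\omega_l^i$, and $\frac72\cdot\frac1{29}<\frac14$.

Let $u$ be valid. We prove (6) for $j=0,\dots,k+1$ by induction, starting from (5). Suppose that it holds for some $j\le k$, but that $\|g(\omega)\|>\frac72\lambda^{j+1}$ for some residual $\omega$. The largest integer $\nu$ with $\|g(\nu\omega)\|\le\frac72\lambda^j$ satisfies $1\le\nu<30$ and $\|g(\nu\omega)\|>\frac74\lambda^j$. After changing the sign of $\nu$ if necessary, $g_i(\nu\omega)<-\frac74\lambda^j$ for some $i$.

By accuracy, component $i$ of $g(\pi_j^i)$ is at most $\frac32\lambda^j$, and its other components are at most $-\frac72\lambda^j$. Hence $g(\pi_j^i+\nu\omega)$ dominates $0$, which is a contradiction.

Thus all levels of a valid decision are accurate, and $\|g(\nu\omega)\|\le\frac72\lambda^k$ in every test.

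**3. Regular points of valid decisions are efficient responses.** Let $D=y_{J'}-y_J$ with $J'\ne J$, and let $l<k$ be the smallest index at which these sets differ. By accuracy, the first two components of $g(2\pi_j^1-2\pi_j^2)$ lie in $\lambda^j[8,12]$ and $\lambda^j[-12,-8]$, and the others have absolute value at most $2\lambda^j$. Therefore $\|g(D)\|\le13\lambda^l$, and

$$g_1(D)\text{ and }g_2(D)\text{ have opposite signs and absolute values at least }7\lambda^l.\tag{7}$$

Let $z=\pi_j^i+\nu\omega$ be a test. By part 2, $\|g(\nu\omega)\|<\lambda^l/8$.

(a) If $j\ge l$, then $\|g(z)\|<5\lambda^l$, so $g(D+z)$ has a positive component by (7).

(b) If $j<l$, then $g_i(D+z)\ge\lambda^j/2-14\lambda^l>0$.

Hence neither $y_{J'}$ nor $y_{J'}+z$ dominates $y_J$ at the lower level. Validity excludes $y_J+z$. So $(u,y_J)\in X_I$.

**4. A valid decision exists.** Put $\delta=\lambda^{k+2}/4$. It suffices to choose the pools and signs so that

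$$\|g(s_j^i)-b_j^i\|\le\delta,\qquad\text{where }b_j^i=\lambda^jg(e_0^i)-g(e_j^i).\tag{8}$$

Indeed, (8) gives $\|g(\omega)\|\le31\delta<\lambda^{k+1}/2$ for every residual. All levels are then accurate, and $g_i(\pi_j^i+\nu\omega)>0$ in every test.

Let $\sigma=8\tau\sqrt m$. For large $k$, we have $2\delta\le\sigma\le1$. Each component of a target $b_j^i$ is centered normal with variance at most $2\sigma^2/m$. With probability $1-o(1)$, all targets therefore have maximum norm at most $\sigma/2$. Condition on such anchor coefficients, and consider one target and one pool.

By Hoeffding's inequality and greedy selection, there is a set $\Sigma\subset\{-1,1\}^m$ of at least $e^{m/8}/2$ vectors whose pairwise scalar products are at most $m/2$ in absolute value. For $s\in\Sigma$, the vector $g(s)$ is centered normal with covariance $\sigma^2I$. It is within $\delta$ of the target with probability at least

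$$\zeta=\Big(\frac{2\delta e^{-1/2}}{\sigma\sqrt{2\pi}}\Big)^q\ge(\delta/3)^q .$$

For two distinct vectors of $\Sigma$, the correlations are at most $1/2$ in absolute value. Both succeed with probability at most $(2e/\sqrt3)^q\zeta^2\le4^q\zeta^2$.

Choose the constant $m/k$ so that $|\Sigma|(\delta/3)^q\ge1$. The number $N$ of successful vectors then satisfies

$$\Pr(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac1{4^q+1}.$$

Examine the pools in order, moving to the next target after each success. The pools are independent, so $L=2qk(4^q+1)$ of them serve all $qk$ targets with probability $1-o(1)$.

**5. Many regular points are optimal.** Condition on $G$, which determines the valid decisions. Let $\psi(u)$ be the contribution of $u$ to the first shared objective, and let $u^*$ minimize $\psi$ among the valid decisions. With probability $1-o(1)$, every other valid $u$ has $\psi(u)\ge\psi(u^*)+n^{-5}$.

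This is the usual isolation argument [16]. The best two decisions differ in some bit. Given the other coefficients of $\psi$, the difference between the best values for the two settings of a fixed bit has density at most $n^3$. The failure probability is therefore at most $n\cdot2n^{-5}\cdot n^3$.

Now let $x=(u^*,y_J)$, where all indices in $J$ are at least $k/2$. By part 3, $x\in X_I$. We check that no point of $X_I$ dominates it at the upper level.

(a) The other regular points of $u^*$ are excluded by (7).

(b) A regular point in $X_I$ with $u\ne u^*$ belongs to a valid decision, so its first shared objective is at least $\psi(u)$. That of $x$ is at most $\psi(u^*)+2\lambda^{k/2}$, which is smaller for large $k$.

(c) The anchor entries of a regular point sum to $0$. Those of a point $y_{J'}+z$ sum to $1+29\nu$, a nonzero integer. At the latter point, one of the first two components of $f_d$ is at least $1/2-o(1)$. At $x$, both are $o(1)$.

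Hence $|S|\ge2^{\lfloor k/2\rfloor}$, which completes the proof. ∎

Part 4 adapts the second-moment method for random partitioning [15]. Adding variables fixed at zero shows that the range $n_u=O(\log^2n)$ found above cannot be enlarged.

Theorem 4.2 also obstructs reductions. Consider any single-level problem as in Corollary 3.1, with a fixed number of objectives and with dimension, variable bound, and density bound polynomial in $n$. With probability $1-o(1)$, its efficient set is too small to be mapped onto $S$, whatever encoding is used. The reformulations in [3–5] lie outside this class, since they use the leader's variables as additional unperturbed objectives.

## 5 Special Cases

In this section, we show that the construction above needs non-binary follower variables, two shared objectives, and two components of $f_d$. We begin with the variables.

**Theorem 5.1** *If $X_l(u)\subset\{0,1\}^{n_l}$ for all $u$, then every $\phi$-perturbed problem (1) satisfies*

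$$\mathbb E|S|\le e\,(12pn^2K^2\phi)^{p-1}.\tag{9}$$

*Proof* The case $p=1$ is trivial. Otherwise, condition on $f_c$ and on one component $f_0$ of $(f_b,f_d)$. We apply Lemma 3.2 to the other $p-1$ upper-level objectives, with $Y(c)$ equal to the induced set. It remains to verify (2).

Let $x,\bar x,\hat x\in X$ with $\hat x_u=\bar x_u$. For each shifted shared objective $j$,

$$(w_j^x-w_j^{\bar x})\cdot(\hat x-\bar x)=\varepsilon\,(x_l-\bar x_l)\cdot(\hat x_l-\bar x_l)\ge0,$$

because $(a-b)(a'-b)\ge0$ for $a,a',b\in\{0,1\}$. The other lower-level objectives are not shifted. Thus, if $\hat x$ dominates $\bar x$ at the lower level under $w^x$, it also does so under $w^{\bar x}$. This is the contrapositive of (2). ∎

The bound does not depend on $p_c$, and the proof allows $f_c$ to be an arbitrary fixed nonlinear function. For general integer variables, two cases follow directly from the single-level argument.

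**Proposition 5.1** *Every $\phi$-perturbed problem (1) with $p_b\le1$ or $p_d=0$ satisfies (9).*

*Proof* We may assume that $p\ge2$.

1. Let $p_b\le1$. Condition on $f_c$ and on an objective $f_0$, chosen as the shared objective if there is one and as a component of $f_d$ otherwise. This fixes $X_I$, and Lemma 3.2 applies.
2. Let $p_d=0$. Every point of $X$ can be replaced by a point of $X_I$ with the same upper-level decision and no larger value of any lower-level objective. The replacement increases no component of $f_u$. Hence $S\subset E(X,f_u)$, and Corollary 3.1 applies. ∎

In the remaining case, we add a small multiple of $f_d$ to the follower's objectives, a familiar regularization of optimistic problems [2]. It shows that, with high probability, the leader's choice can be predicted from a rounding of $G$. The leader then cannot select exceptionally large response sets.

**Theorem 5.2** *Let $p_d=1$. There is a polynomial $Q$ such that every $\phi$-perturbed problem (1) satisfies*

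$$\Pr\big(|S|>Q(n,K,\phi,1/\delta)\big)\le\delta\quad\text{for all }\delta\in(0,1).\tag{10}$$

*Proof* Let $d$ be the vector of coefficients of $x_l$ in $f_d$, and let $D$ be the $q\times n_l$ matrix whose rows all equal $d$. Let $\theta\in(0,1/2]$ and $M>0$ be parameters, and put $\eta=2nK\theta$.

In parts 1–3, fix $d$, $t\in T$, and the matrix $W$ of Lemma 3.3. The matrix $C$ is then determined by $G$, so (4) is a function $V_{t,u}(G)$. Put $V(G)=\min_uV_{t,u}(G)$. If the entries of $G$ lie in $[-2,2]$, then $|V(G)|\le4nK$.

1. Let $G$ be any real matrix and $G'=G+\theta D+\Xi$, where the entries of $\Xi$ are at most $\theta^2$ in absolute value. We claim that
   $$V_{t,u}(G')\le V_{t,u}(G)+\eta\quad\text{for all }u.\tag{11}$$
   Given $y\in P_u(G)$, choose $y'\in P_u(G')$ with $G'y'\le G'y$ componentwise. If $d\cdot(y'-y)>\eta$, then every component of $G(y'-y)$ is less than $-\theta\eta+2nK\theta^2=0$, which is impossible. Hence $d\cdot y'\le d\cdot y+\eta$. Moreover, $G'_jy'\le G'_jy\le G_jy+\eta$ for each row $j$. The rows of $C$ belonging to $f_a$ are zero, so (11) follows.

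2. Return to the random matrix $G$. Let $[G]$ be obtained by rounding its entries down to multiples of $\theta^2$, and put $G_0=[G]-\theta D$. Two applications of (11) give
   $$V_{t,u}(G)\le V_{t,u}(G_0)+\eta,\qquad V(G_0)\le V(G-2\theta D)+\eta .$$
   Thus $Z=V(G_0)-V(G)+\eta$ is nonnegative.

   Translating a unimodal density bounded by $\phi$ through a distance $h$ changes it by at most $2\phi h$ in $L^1$. The densities of $G$ and $G-2\theta D$ therefore differ by at most $4qn\phi\theta$ in $L^1$, and
   $$\mathbb EZ\le2\eta+4nK\cdot4qn\phi\theta\le20qn^2K\phi\theta .$$

3. Let $u_0$ minimize $V_{t,u}(G_0)$, with ties broken in a fixed order. It depends on $G$ only through $[G]$. If $t$ singles out $u$ and $Z<\Delta$, then $V_{t,u_0}(G)\le V(G)+Z<2\Delta$, so $u=u_0$.

   Each entry of $G$ has at most $3/\theta^2$ possible rounding intervals. Except with probability $3qn\theta$, every entry lies in an interval of probability at least $\theta^3$. Conditionally on such a value of $[G]$, the entries are independent and $(\phi/\theta^3)$-perturbed, and $u_0$ is fixed.

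   Let $H=\{u:|P_u(G)|>M\}$. By Corollary 3.1 and Markov's inequality, the probability that $t$ singles out an element of $H$ is at most
   $$\frac{20qn^2K\phi\theta}{\Delta}+3qn\theta+\frac eM\Big(\frac{12qn^2K^2\phi}{\theta^3}\Big)^{q-1}.\tag{12}$$

4. Choose first $1/\theta$ and then $M$, both polynomial in $n,K,\phi,1/\delta$, so that (12) is at most $\delta/(2e|T|)$. Lemma 3.3 and Fubini's theorem give $\Pr(S_u\cap H\ne\emptyset)\le\delta/2$. The same lemma gives $\Pr(|S_u|>2e|T|/\delta)\le\delta/2$. Outside these two events, $|S|\le2e|T|M/\delta$. ∎

The results combine into a classification of all types.

**Corollary 5.1** *A type admits a polynomial $Q$ for which (10) holds for all $n$, $K$, $\phi$ and all $\phi$-perturbed problems (1) if and only if*

$$\min\{p_b,p_d\}\le1 .$$

*For every other type, every fixed $K\ge1000$, and $\phi=n^3$, the supremum of $\mathbb E|S|$ over these problems is $2^{\Theta(\sqrt n)}$.*

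*Proof* Sufficiency follows from Proposition 5.1, Markov's inequality, and Theorem 5.2. The remaining assertions follow from Theorems 4.1 and 4.2, with variables fixed at zero added to reach every large $n$. ∎

## 6 Conclusion

We determined which patterns of shared objectives preserve polynomial smoothed size of the efficient set, for bounded integer variables and linear objectives with unimodal perturbations. The natural formulation containing both special cases of [1] satisfies the single-level bound when the follower's variables are binary. With larger integer ranges, it loses polynomial size exactly when at least two objectives are shared and at least two unshared objectives of the leader depend on the follower. For a sufficiently large fixed range and densities bounded by $n^3$, the growth is then $2^{\Theta(\sqrt n)}$.

In the polynomial cases, the methods of [7] list all optimal outcomes using polynomially many scalar problems over the induced set, with high probability. Those problems may still be hard, and our results do not provide a pairwise dominance relation. Open questions include the smallest integer range for which Theorem 4.2 holds, whether Theorem 5.2 holds in expectation, and whether unimodality can be dropped.
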